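# An Eckart-Young-Mirsky Theorem for Unions of Subspaces: Worst-Case Guarantees from the Shape Interaction Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The Eckart-Young-Mirsky theorem fits one subspace to a data matrix, optimally in every unitarily invariant norm. We determine how much of it survives for a union of subspaces of total dimension $r$. The error of every segmentation is controlled, from above and below, by a cut objective in one graph: the entrywise square of the shape interaction matrix. Let $\kappa$ be the ratio of the first to the $r$-th singular value. For any number of subspaces of dimension at most $d$, we find in polynomial time a fit within $O(\kappa\sqrt{\log 2d})$ of the optimal Frobenius error. For $n$ points in groups of size at most $m$, we find a single fit within $O(\kappa\sqrt m\log n)$ of optimal in all unitarily invariant norms at once. Improving the linear dependence on $\kappa$ is NP-hard in each such norm, and the factor $\sqrt m$ is necessary regardless of running time. In particular, the noiseless theory of independent subspaces extends to arbitrary noise, with no distributional assumption.

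## 1 Introduction

Principal component analysis (PCA) comes with a worst-case guarantee. Whatever the data, the truncated singular value decomposition (SVD) is a best low rank approximation, in every unitarily invariant norm (Eckart and Young, 1936; Mirsky, 1960).

Subspace clustering asks for several subspaces and an assignment of the points to them. No guarantee of this generality is possible here, since even deciding whether the error can be zero is NP-hard (Megiddo and Tamir, 1982). One case is easy. If the points lie exactly on *independent* subspaces, then the shape interaction matrix (SIM), the projection onto the row space of the data, is block diagonal (Costeira and Kanade, 1998). Yu and Schuurmans (2011) showed that the SIM solves the low rank representation problem of Liu et al. (2010) under every unitarily invariant norm, and that its truncation solves several regularized versions. This explains what the truncated SIM optimizes. It leaves open whether that matrix leads to subspaces that fit noisy data well.

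Earlier guarantees under noise are of two kinds. The first assumes a sampling model, or geometric conditions together with a bound on the noise in each point (Wang and Xu, 2013; Soltanolkotabi et al., 2014; Heckel and Bölcskei, 2015; Anderson et al., 2024). The second allows arbitrary data, but takes time exponential in the number and dimension of the subspaces (Deshpande et al., 2006; Bentert et al., 2025). We know of no earlier polynomial time approximation guarantee for independent subspaces under arbitrary noise when both parameters are unrestricted.

Section 2 gives such guarantees, first in the Frobenius norm and then in all unitarily invariant norms simultaneously. Both algorithms segment the data using only the truncated SIM. We then prove lower bounds on the approximation factors.

Section 3 draws the consequences for noisy subspace clustering, including a bound on misclassification.

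**Notations:** Matrices are real. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm sp}$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_p$ for the Frobenius, spectral, trace and Schatten norms. An unmarked $\|\cdot\|$ is any unitarily invariant norm. It is applied to matrices of other sizes through their leading singular values, padded with zeros if needed. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, its truncated SVD is $M_{(r)}$, and $M_A$ consists of the columns indexed by $A$. The letters $c,C$ denote positive absolute constants. In running times, SVDs are treated as exact.

The results of Section 2 are proved in the appendix.

## 2 Main Results

Fix $X\in\mathbb R^{D\times n}$, with $n\ge2$, and $1\le r\le\min(D,n)$. The classical result is the following.

**Theorem 1 (Eckart-Young-Mirsky).** *If $\operatorname{rank}L\le r$, then $\|X-X_{(r)}\|\le\|X-L\|$.*

A *segmentation* $\mathcal A$ is a partition of $\{1,\dots,n\}$ into groups. A *model* is a matrix $L\in\mathbb R^{D\times n}$ together with a segmentation such that
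$$\sum_{A\in\mathcal A}\operatorname{rank}L_A\le r .$$
Its columns lie in a union of subspaces whose dimensions sum to at most $r$. We consider two classes:

- $\mathcal L_d$, the models with $\operatorname{rank}L_A\le d$ for every group;
- $\mathcal M_m$, the models with $|A|\le m$ for every group.

Put $\kappa(M)=\sigma_1(M)/\sigma_r(M)$, with $\kappa(M)=\infty$ if $\operatorname{rank}M<r$. A model has finite $\kappa(L)$ exactly when its subspaces are independent and their dimensions sum to $r$. When comparing with a model $L$, we write
$$\kappa=\min\{\kappa(X),\kappa(L)\}.$$

Let $Z$ be the truncated SIM, the projection onto $r$ leading right singular vectors of $X$. Define a graph on the points with edge weights $w_{ij}=Z_{ij}^2$ and vertex weights $\ell_i=Z_{ii}$. Write
$$w(A,B)=\sum_{i\in A,\,j\in B}w_{ij},\qquad \partial A=w(A,A^c),\qquad \operatorname{vol}A=\sum_{i\in A}\ell_i .$$
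Let $v(A)$ be the volume after each $\ell_i$ is rounded down to a multiple of $1/(2n)$, so that $\operatorname{vol}A-\frac12\le v(A)\le\operatorname{vol}A$. Set
$$\Phi(\mathcal A)=\sum_{A\in\mathcal A}\big[\partial A+(v(A)-d)_+\big].$$

Costeira and Kanade (1998) already used the squared entries of $Z$ to search for blocks heuristically. The next theorem relates them to the fitting error for all data.

**Theorem 2.** *Let $e(\mathcal A)$ be the least value of $\|X-L\|_F^2$ over models in $\mathcal L_d$ with segmentation $\mathcal A$, and let $\sigma_i=\sigma_i(X)$. For every $\mathcal A$,*
$$\tfrac14(\sigma_r^2-\sigma_{r+1}^2)\,\Phi(\mathcal A)\;\le\; e(\mathcal A)-\|X-X_{(r)}\|_F^2\;\le\;8\sigma_1^2\,\Phi(\mathcal A).$$
*Moreover, $e(\mathcal A)\ge\frac14\sigma_r^2\,\Phi(\mathcal A)$.*

Our first main result needs no spectral gap.

**Theorem 3.** *Given $X,r,d$, a randomized polynomial time algorithm returns $\hat L\in\mathcal L_d$ such that, with probability at least $1-2^{-n}$, every $L\in\mathcal L_d$ satisfies*
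$$\|X-\hat L\|_F\le C\kappa\sqrt{\log 2d}\;\|X-L\|_F .$$

Apart from $\kappa$, the factor does not involve the number of points, the number of subspaces or the ambient dimension. The algorithmic step is the following.

**Proposition 1.** *In randomized polynomial time one can find, with probability at least $1-2^{-n}$, a segmentation with $\Phi(\mathcal A)\le C\log(2d)\min_{\mathcal B}\Phi(\mathcal B)$.*

**Remark 1.** By Theorem 2, the same segmentation approximates the least *excess* squared error over PCA within $C\log(2d)\,\sigma_1^2/(\sigma_r^2-\sigma_{r+1}^2)$. This remains informative when high dimensional noise dominates the total error.

**Remark 2.** The proof of Proposition 1 follows the two-stage plan of Lee (2019) for cutting a graph into small pieces. It first rounds a spreading metric (Even et al., 1999) by the method of Calinescu et al. (2005), analyzed as in Mendel and Naor (2007). It then uses the trees of Räcke (2008). Our groups may contain arbitrarily many vertices, so the plan alone would lose $\log n$. The projection structure of $Z$ reduces the loss to $\log 2d$.

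Our second main result is the counterpart of Mirsky's theorem.

**Theorem 4.** *Given $X,r,m$, a polynomial time algorithm returns one $\hat L\in\mathcal M_m$ such that every $L\in\mathcal M_m$ satisfies*
$$\|X-\hat L\|\le C\kappa\sqrt m\,\log n\;\|X-L\|$$
*in all unitarily invariant norms, and*
$$\|X-\hat L\|_p\le C\kappa\, m^{1/2-1/p}\sqrt{\log n}\;\|X-L\|_p\qquad(2\le p\le\infty).$$
*With running time $n^{O(m)}$, the logarithms can be omitted.*

It rests on a statement about arbitrary symmetric matrices. For a square matrix $S$, let $S_{\mathcal A}$ be its block diagonal part along $\mathcal A$.

**Proposition 2.** *Given a symmetric $n\times n$ matrix $S$, one can find in polynomial time a segmentation $\mathcal A$ with groups of size at most $m$ such that, for every other such segmentation $\mathcal B$,*
$$\|S-S_{\mathcal A}\|\le C\alpha\sqrt m\,\|S-S_{\mathcal B}\|,\qquad \|S-S_{\mathcal A}\|_p\le C\sqrt\alpha\,m^{1/2-1/p}\|S-S_{\mathcal B}\|_p$$
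*for all unitarily invariant norms and all $p\ge2$. Here $\alpha=O(\log n)$. In time $n^{O(m)}$ one can take $\alpha=1$.*

We now turn to lower bounds. The first shows that the factor $\sqrt m$ is necessary. It also explains why Theorem 4 bounds the sizes of the groups and not their dimensions.

**Theorem 5.** *For all large $m$ there are $X$ and $r$, with $\kappa(X)\le2$, and models $L_1,L_2\in\mathcal L_1\cap\mathcal M_m$, such that every $L\in\mathcal L_1\cup\mathcal M_m$ satisfies*
$$\|X-L\|_{\rm sp}\ge c\sqrt m\,\|X-L_1\|_{\rm sp}>0\quad\text{or}\quad\|X-L\|_{\rm tr}\ge c\sqrt m\,\|X-L_2\|_{\rm tr}>0 .$$

The dependence on $\kappa$ is necessary even when only one norm is of interest.

**Theorem 6.** *There is $c>0$ with the following property. Fix a rational $K\ge4$ and any unitarily invariant norm for each matrix size. On inputs with $\kappa(X)\le K$, it is NP-hard to find a model in $\mathcal L_2$ whose error is within a factor $cK$ of the optimum. The same holds for $\mathcal M_3$.*

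Thus, unless NP $\subseteq$ BPP, the best factor achievable in polynomial time is $\Theta(\kappa)$ for $\mathcal L_2$ in the Frobenius norm, and for $\mathcal M_3$ in every unitarily invariant norm.

The remaining factor in Theorem 3 is tied to the *$d$-edge separator* problem: delete the fewest edges of a graph so that every component has at most $d$ vertices.

**Proposition 3.** *A polynomial time $\rho$-approximation over $\mathcal L_d$ in the Frobenius norm, for inputs with $\kappa(X)\le2$, gives an $O(\rho^2)$-approximation for $d$-edge separator.*

An asymptotic improvement of $\sqrt{\log 2d}$ would therefore improve the polynomial time $O(\log d)$ bound of Lee (2019).

## 3 Subspace Clustering

Suppose $X=L+E$. The columns of $L$ span independent subspaces of dimension at most $d$, the rank of $L$ is $r$, and $E$ is arbitrary. Theorem 3 and the triangle inequality give:

**Corollary 1.** *With probability at least $1-2^{-n}$, the output of Theorem 3 satisfies $\|\hat L-L\|_F\le C\kappa(L)\sqrt{\log 2d}\,\|E\|_F$.*

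For $E=0$ this is exact reconstruction, in the setting of Theorem 6 of Yu and Schuurmans (2011). In general the noise may be adversarial, and may be concentrated on a few points.

Recovering labels requires a further condition, since a cluster may itself split into independent parts. Let $w^\star$ and $\operatorname{vol}^\star$ be defined from the clean SIM $Z^\star=L^\dagger L$. For $0<h\le1$, call a cluster $B$ *$h$-connected* if, for all $J\subseteq B$,
$$w^\star(J,B\setminus J)\ge h\min\{\operatorname{vol}^\star J,\ \operatorname{vol}^\star(B\setminus J)\}.$$

**Corollary 2.** *Suppose every cluster has dimension exactly $d$ and is $h$-connected. With probability at least $1-2^{-n}$, the segmentation of Theorem 3 agrees with the true one outside a set of points whose share of the total clean volume is at most*
$$\frac{C\kappa(L)^2\log 2d}{h}\cdot\frac{\|E\|_F^2}{\|L\|_F^2}.$$

**Proof:** The algorithm outputs $\hat L=XP$, where $P$ is a block diagonal projection. By (2) and (4) in the appendix,
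$$\delta:=\|P-Z^\star\|_F^2\le C\log(2d)\,\|E\|_F^2/\sigma_r(L)^2 .$$
Inequality (3), with $Z^\star$ in place of $Z$, gives $\sum_Aw^\star(A,A^c)\le\delta$ and $\sum_A(\operatorname{vol}^\star A-d)_+\le\delta$.

From each true cluster, keep only its largest intersection, by clean volume, with a computed group. Connectedness shows that this discards volume at most $\delta/h$.

If a computed group $A$ now contains parts of $q\ge2$ clusters, keep only one of them. This discards at most $(q-1)d$. That amount is at most $\operatorname{vol}^\star A-d$ plus the volume already discarded from those $q$ clusters. The total loss is thus at most $\delta+2\delta/h$. Finally, the total volume is $r\ge\|L\|_F^2/\sigma_1(L)^2$. ∎

**Remark 3.** To compete with $k$ subspaces of dimension $d$, take $r=kd$. Merge output groups as long as two of them have dimensions summing to at most $d$. The error does not change, and fewer than $2k$ groups remain.

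**Remark 4.** For models in $\mathcal M_m$ with mutually orthogonal subspaces, $\kappa$ can be removed from the Frobenius bound. Put $|X|=(X^\top X)^{1/2}$. Then $|L|$ is block diagonal, and $\||X|-|L|\|_F\le\sqrt2\|X-L\|_F$ (Araki and Yamagami, 1981). Apply Proposition 2 to $S=|X|$, and let $P$ be a block diagonal projection onto $r$ leading eigenvectors of $S_{\mathcal A}$. By Theorem 1,
$$\|X-XP\|_F\le2\|S-S_{\mathcal A}\|_F+\|X-X_{(r)}\|_F\le C\sqrt{\log n}\,\|X-L\|_F .$$

## 4 Conclusion

The truncated shape interaction matrix contains enough information to fit a union of subspaces with a worst-case guarantee, and the fit can be found in polynomial time. Compared with the Eckart-Young-Mirsky theorem there are two unavoidable losses: $\kappa$ for efficient computation, and $\sqrt m$ for serving all norms at once. We have shown that each is necessary separately. Whether their product is necessary remains open, as does the exact logarithmic factor. The results are theoretical, and we have not optimized or tested the algorithms.

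## References

Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P. K., and Steurer, D. (2024). Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

Araki, H. and Yamagami, S. (1981). An inequality for Hilbert-Schmidt norm. *Comm. Math. Phys.*, 81.

Bentert, M., Fomin, F. V., Golovach, P. A., Saha, S., Seetharaman, S., Simonov, K., and Upasana, A. (2025). Line cover and related problems. arXiv:2512.17268.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Boykov, Y., Veksler, O., and Zabih, R. (2001). Fast approximate energy minimization via graph cuts. *IEEE Trans. PAMI*, 23.

Calinescu, G., Karloff, H., and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 34.

Caprara, A. and Rizzi, R. (2002). Packing triangles in bounded degree graphs. *Inform. Process. Lett.*, 84.

Costeira, J. and Kanade, T. (1998). A multibody factorization method for independently moving objects. *Int. J. Comput. Vision*, 29.

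Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2.

Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika*, 1.

Even, G., Naor, J., Rao, S., and Schieber, B. (1999). Fast approximate graph partitioning algorithms. *SIAM J. Comput.*, 28.

Gupta, A., Lee, E., Li, J., Manurangsi, P., and Włodarczyk, M. (2019). Losing treewidth by separating subsets. *SODA*.

Heckel, R. and Bölcskei, H. (2015). Robust subspace clustering via thresholding. *IEEE Trans. Inform. Theory*, 61.

Lee, E. (2019). Partitioning a graph into small pieces with applications to path transversal. *Math. Program.*, 177.

Liu, G., Lin, Z., and Yu, Y. (2010). Robust subspace segmentation by low-rank representation. *ICML*.

Megiddo, N. and Tamir, A. (1982). On the complexity of locating linear facilities in the plane. *Oper. Res. Lett.*, 1.

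Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 9.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 11.

Räcke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.

Soltanolkotabi, M., Elhamifar, E., and Candès, E. J. (2014). Robust subspace clustering. *Ann. Statist.*, 42.

Wang, Y.-X. and Xu, H. (2013). Noisy sparse subspace clustering. arXiv:1309.1233.

Yu, Y.-L. and Schuurmans, D. (2011). Rank/norm regularization with closed-form solutions: Application to subspace clustering. *UAI*. arXiv:1202.3772.

# Appendix: Proofs of the Main Results

## A Preliminaries

We use four standard facts (Bhatia, 1997).

- $\|MN\|$ is at most both $\|M\|_{\rm sp}\|N\|$ and $\|M\|\,\|N\|_{\rm sp}$.
- *Pinching:* $\|S_{\mathcal A}\|\le\|S\|$.
- *Fan dominance:* let $\|M\|_{[s]}$ be the sum of the $s$ largest singular values. If $\|M\|_{[s]}\le\|N\|_{[s]}$ for all $s$, then $\|M\|\le\|N\|$.
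- *Mirsky's inequality:* for symmetric $M,N$, the diagonal matrix of differences of their sorted eigenvalues has norm at most $\|M-N\|$.

We also use two results on graphs.

**Fact 1 (Räcke, 2008).** Given an edge-weighted graph on $t$ vertices, one can compute in polynomial time a probability distribution on polynomially many weighted trees, each containing the graph's vertices among its nodes, with the following property. Let $\partial_TB$ be the least weight of edges of $T$ that separate $B$ from the other graph vertices. For every vertex set $B$, we have $\partial B\le\partial_TB$ for each tree, and $\mathbb E\,\partial_TB\le\alpha\,\partial B$, where $1\le\alpha=O(\log 2t)$.

**Fact 2 (Caprara and Rizzi, 2002).** For some $\epsilon>0$, it is NP-hard to approximate within $1-\epsilon$ the maximum number of edge-disjoint triangles in a simple graph of maximum degree 5.

A *block projection* on $\mathcal A$ is an orthogonal projection of rank at most $r$ that is block diagonal along $\mathcal A$. If $P$ is one, then $XP$ is a model, and $\operatorname{rank}(XP)_A$ is at most the rank of the corresponding block. Conversely, a model $L$ defines a block projection $P_L$, whose blocks project onto the row spaces of the $L_A$. Since $LP_L=L$,
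$$\|X(I-P_L)\|=\|(X-L)(I-P_L)\|\le\|X-L\|.$$

Let $P,Q$ be orthogonal projections with $\operatorname{rank}P\le\operatorname{rank}Q$. The matrices $PQP$ and $QPQ$ have the same nonzero eigenvalues. Hence the nonzero singular values of $Q(I-P)$ are those of $(I-Q)P$, together with $\operatorname{rank}Q-\operatorname{rank}P$ ones. As $Q-P=Q(I-P)-(I-Q)P$, we obtain
$$\|(I-Q)P\|\le\|Q(I-P)\|,\qquad\|Q-P\|\le2\|Q(I-P)\|,\qquad\|Q-P\|_F^2\le2\|Q(I-P)\|_F^2. \tag{1}$$

**Lemma 1.** *Let $L$ be a model and $P$ an orthogonal projection with $\|Z-P\|\le\beta\|Z-P_L\|$, where $\beta\ge1$. Then $\|X-XP\|\le9\beta\kappa\|X-L\|$.*

**Proof:** Put $E=X-L$. Theorem 1 gives $\|X(I-Z)\|\le\|E\|$.

Suppose $\kappa(X)$ is finite. Since $Z=X_{(r)}^\dagger X$, we have $\|Z(I-P_L)\|\le\|E\|/\sigma_r(X)$. By (1),
$$\|X(I-P)\|\le\|X(I-Z)\|+\sigma_1(X)\|Z-P\|\le(1+2\beta\kappa(X))\|E\|.$$

Suppose $\kappa(L)$ is finite. Then $P_L=L^\dagger L$ has rank $r$, and $\sigma_r(L)\|P_L(I-Z)\|\le\|L(I-Z)\|\le2\|E\|$. By (1),
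$$\|Z-P_L\|\le4\|E\|/\sigma_r(L). \tag{2}$$
Therefore $\|X(I-P)\|\le\|E\|+\sigma_1(L)\|P_L-P\|\le(1+4(\beta+1)\kappa(L))\|E\|$. ∎

## B Proofs

### B.1 Theorem 2

**Lemma 2.** *Every block projection $P$ on $\mathcal A$ with blocks of rank at most $d$ satisfies $\Phi(\mathcal A)\le2\|Z-P\|_F^2$. One such projection, computable in polynomial time, satisfies $\|Z(I-P)\|_F^2\le8\Phi(\mathcal A)$.*

**Proof:** Let $D_A$ be the coordinate projection onto $A$, and put $s_A=\|(Z-P)D_A\|_F^2$. Then
$$\partial A\le s_A,\qquad\operatorname{vol}A-d\le s_A. \tag{3}$$
The first inequality holds because $P$ vanishes off its blocks. For the second, $R=D_A(I-P)$ is an orthogonal projection with $PR=0$, and $\operatorname{tr}(ZD_AP)\le d$. Thus
$$\operatorname{vol}A-d\le\operatorname{tr}(ZR)=\|(Z-P)R\|_F^2\le s_A.$$
Summing (3) proves the first claim.

For the second claim, diagonalize each block $Z_{AA}$. Its eigenvalues $\lambda$ lie in $[0,1]$ and satisfy $\sum\lambda=\operatorname{vol}A$ and $\sum\lambda(1-\lambda)=\partial A$. So the number $k_A$ of eigenvalues above $\frac12$ is at most $\operatorname{vol}A+2\partial A$. Discard eigenvectors in three rounds.

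1. Discard those with eigenvalue at most $\frac12$. These eigenvalues sum to at most $2\sum_A\partial A$.
2. Discard $(k_A-d)_+$ more in each block. This integer is at most $(v(A)-d)_++2\partial A+\frac12$, and hence at most $2(v(A)-d)_++4\partial A$.
3. Discard more until at most $r$ remain. Since $\sum_Ak_A\le r+2\sum_A\partial A$, at most $2\sum_A\partial A$ are removed.

Let $P$ project onto the remaining eigenvectors. Then $\|Z(I-P)\|_F^2=r-\operatorname{tr}(ZP)$ is the sum of the discarded eigenvalues, which is at most $8\Phi(\mathcal A)$. ∎

**Proof of Theorem 2:** The quantity $e(\mathcal A)$ is the minimum of $\|X(I-P)\|_F^2$ over the projections in Lemma 2. For each of them,
$$\|X(I-P)\|_F^2-\|X(I-Z)\|_F^2=\|XZ(I-P)\|_F^2-\|X(I-Z)P\|_F^2 .$$
Put $z=\|Z(I-P)\|_F^2$. The first term on the right lies in $[\sigma_r^2z,\sigma_1^2z]$. By (1), the second lies in $[0,\sigma_{r+1}^2z]$. Also $\|X(I-P)\|_F^2\ge\sigma_r^2z$. By Lemma 2 and (1), $z\ge\Phi(\mathcal A)/4$ for every $P$, and $z\le8\Phi(\mathcal A)$ for some $P$. ∎

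### B.2 Proposition 1 and Theorem 3

Write $Z_{ij}=\langle y_i,y_j\rangle$ with $y_i\in\mathbb R^r$. Since $Z$ is a projection,
$$\sum_jw_{ij}=\ell_i=|y_i|^2\le1,\qquad w_{ij}\le\ell_i\ell_j .$$
Points with $\ell_i=0$ become singletons and are ignored. Let $\mathcal B$ minimize $\Phi$, with value $\Phi^\star$.

*Step 1: pieces of volume $O(d)$.* Minimize $\sum_{i,j}w_{ij}x_{ij}$ over pseudometrics $x$ with values in $[0,1]$, subject to
$$\sum_j\ell_j(1-x_{ij})\le3d\quad\text{for all }i.$$
This linear program has value at most $2\Phi^\star$. To see this, break each $B\in\mathcal B$ with $\operatorname{vol}B>3d$ into singletons. Their boundaries sum to at most $\operatorname{vol}B\le2(v(B)-d)$, and the $0/1$ pseudometric of the resulting partition is feasible.

For an optimal $x$, let $V_i(R)$ be the volume of the closed ball of radius $R$ around $i$. The constraints give $V_i(\frac12)\le6d$. Choose $R$ uniformly in $[\frac18,\frac14]$, and order the points by independent exponential clocks with rates $\ell_j$. Assign each point to the first point within distance $R$ of it. This partitions the points into pieces $U$ of volume at most $6d$.

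Suppose $V_i(\frac1{16})\ge\frac12$ and $x:=x_{ij}\le\frac1{16}$. The points $i,j$ stay together if the first point within distance $R+x$ of $i$ is within distance $R-x$ of $i$. Hence they are separated with probability at most
$$\mathbb E\Big[1-\frac{V_i(R-x)}{V_i(R+x)}\Big]\le8\int_{1/8}^{1/4}\ln\frac{V_i(R+x)}{V_i(R-x)}\,dR\le16x\ln\frac{V_i(5/16)}{V_i(1/16)}\le16x\ln(12d).$$
The final bound holds trivially when $x>\frac1{16}$.

If instead $V_i(\frac1{16})<\frac12$, then $w_{ij}\le\ell_i\ell_j$ shows that at least half of the weight at $i$ leaves this ball. So $\ell_i\le32\sum_jw_{ij}x_{ij}$, which pays for all edges at $i$. Together the two cases give
$$\mathbb E\sum_U\partial U\le32\ln(12d)\,\Phi^\star .$$

*Step 2: contraction to $O(d^2)$ vertices.* Fix a piece $U$, with volume $\nu$, and let $U^\circ=\{j\in U:w(j,U)\ge\ell_j/2\}$. Make the points of $U\setminus U^\circ$ singletons. Their total volume is at most $2\partial U$.

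Draw $t=\lceil32\nu^2\rceil$ independent points $s_1,\dots,s_t$ from $U$, with probabilities $\ell_s/\nu$. Put
$$M=\sum_{s\in U}y_sy_s^\top,\qquad\hat M=\frac\nu t\sum_{q=1}^t\frac{y_{s_q}y_{s_q}^\top}{\ell_{s_q}} .$$
Then $\mathbb E\|\hat M-M\|_F^2\le\nu^2/t\le\frac1{32}$, so $\|\hat M-M\|_F\le\frac14$ with probability at least $\frac12$. Resample until this holds. For each $j\in U^\circ$ we then have
$$y_j^\top\hat My_j\ge w(j,U)-\ell_j/4\ge\ell_j/4 .$$
Attach $j$ to the $q$-th sample with probability $\nu w_{js_q}/(t\,\ell_{s_q}\,y_j^\top\hat My_j)$. These probabilities sum to one, and the attachments divide $U^\circ$ into at most $t$ *cells*.

Let $B(j)$ be the group of $\mathcal B$ containing $j$. Call $j$ a *stray* if its sample lies outside $B(j)$. Resampling at most doubles the expectation of a nonnegative variable, so
$$\ell_j\Pr[j\text{ is a stray}]\le8\,w(j,U\setminus B(j)).$$
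The expected volume of the strays, over all pieces, is therefore at most $8\Phi^\star$.

For a partition $\mathcal C$ of $U^\circ$, define
$$\Phi_U(\mathcal C)=\sum_{A\in\mathcal C}\big[w(A,U^\circ\setminus A)+(v(A)-d)_+\big].$$
Splitting a group never increases the total volume penalty. Hence the restrictions of $\mathcal B$ satisfy $\sum_U\Phi_U\le\Phi^\star$. Move each stray to the group of its sample. This raises the sum by at most three times the volume of the strays, and every group becomes a union of cells. So the best partitions into unions of cells have expected total cost at most $25\Phi^\star$.

*Step 3: trees.* Contract the cells of $U^\circ$ and apply Fact 1, with $\alpha=O(\log2d)$. On each tree, find a set of edges minimizing its weight plus the volume penalties of the components left by its deletion. Dynamic programming does this in polynomial time. The state is the rounded volume of the component containing the current node.

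The resulting partition has $\Phi_U$ at most twice this minimum, because each deleted edge borders two components. Conversely, take any partition $\mathcal C$ of the cells, and delete a minimum separating edge set for each of its groups. The deleted weight is at most $\sum_{A\in\mathcal C}\partial_TA$, and the components refine $\mathcal C$. Averaging over the trees shows that the best tree gives a $2\alpha$-approximation.

The union of these partitions and the singletons is a segmentation $\mathcal A$ with
$$\mathbb E\,\Phi(\mathcal A)\le5\,\mathbb E\sum_U\partial U+50\alpha\Phi^\star\le C\log(2d)\,\Phi^\star .$$
Repeat the procedure $n$ times and keep the segmentation with the smallest $\Phi$. Markov's inequality proves Proposition 1. ∎

**Proof of Theorem 3:** Take $\mathcal A$ from Proposition 1 and $P$ from Lemma 2, and return $\hat L=XP$. If $L\in\mathcal L_d$ has segmentation $\mathcal B$, then (1) and Lemma 2 give
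$$\|Z-P\|_F^2\le16\Phi(\mathcal A)\le C\log(2d)\,\Phi(\mathcal B)\le2C\log(2d)\,\|Z-P_L\|_F^2. \tag{4}$$
Apply Lemma 1. ∎

### B.3 Proposition 2 and Theorem 4

The algorithm is a local search that carves a new group out of the existing ones. Moves of this kind are used by Boykov et al. (2001) and, for edge separators, by Gupta et al. (2019). To control all singular values, we search at every scale, in graphs whose degrees are truncated.

Here $w_{ij}=S_{ij}^2$ for $i\ne j$.

*Step 1: initialization.* Let $\omega\ge0$ be the least number such that the edges of weight greater than $\omega$ form components of size at most $m$. Start with these components as $\mathcal A$. If $\omega=0$, then $S=S_{\mathcal A}$ and we are done. Otherwise, every segmentation with groups of size at most $m$ cuts an edge of weight at least $\omega$.

Put $u=\omega/n^3$. Scan the edges of weight at least $u$ in decreasing order of weight. Keep an edge if both endpoints have fewer than $2m$ edges kept so far. Call the resulting graph $H$, and let $H(i)$ be the set of neighbours of $i$.

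*Step 2: local search.* For each $\tau\in\{u,2u,4u,\dots\}$, build a graph $F_\tau$ by scanning the edges of $H$ cut by $\mathcal A$. Add an edge $e$, with weight $\min(w_e,\tau)$, if both endpoints currently have weighted degree below $\tau$. Let $\mu_i<2\tau$ be the final weighted degree of $i$, and put $\mu(J)=\sum_{i\in J}\mu_i$. Let $\partial_\tau$ denote the boundary in the graph consisting of $F_\tau$ and the uncut edges of $H$, the latter at full weight.

Apply Fact 1 to this graph. On each tree, minimize $\partial_TJ-\mu(J)/4$ over $|J|\le m$ by dynamic programming. The state is the side of the current node and the number of vertices chosen.

If some minimum is negative, we have found $J$ with $\partial_\tau J<\mu(J)/4$. Remove the points of $J$ from their groups and make $J$ a new group. Edges of $F_\tau$ inside $J$ cease to be cut, and the only newly cut edges are previously uncut edges leaving $J$. So the weight of the cut edges of $H$ decreases by at least
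$$\mu(J)/2-\partial_\tau J>\mu(J)/4\ge u/4 .$$
Rebuild the graphs and repeat.

The initial cut weight is at most $n^2\omega$, so there are $O(n^5)$ moves. All values $\tau>n^2\omega$ give the same graph, with no edge skipped or truncated, so only $O(\log n)$ values need testing. At termination, Fact 1 gives
$$\mu(J)\le4\alpha\,\partial_\tau J\qquad\text{for all }|J|\le m\text{ and all }\tau\in\{u,2u,4u,\dots\}. \tag{5}$$
Exhaustive search over $J$ gives (5) with $\alpha=1$.

*Step 3: decomposition of the error.* Fix a competing segmentation $\mathcal B$ and put $N=S-S_{\mathcal B}$. By Step 1, $\|N\|_{\rm sp}\ge\sqrt\omega$. Write
$$S-S_{\mathcal A}=(N-N_{\mathcal A})+W_0+W .$$
Here $W_0+W$ consists of the entries whose indices are separated by $\mathcal A$ but not by $\mathcal B$, and $W_0$ holds those of weight below $u$.

Pinching gives $\|N-N_{\mathcal A}\|\le2\|N\|$. Also $\|W_0\|_{\rm tr}\le n^{3/2}\sqrt u\le\|N\|_{\rm sp}$, so $\|W_0\|\le\|N\|$. It remains to bound $W$, which is block diagonal with blocks $W^B$, $B\in\mathcal B$.

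Call a nonempty intersection $a=A\cap B$, with $A\in\mathcal A$ and $B\in\mathcal B$, an *atom*. Define
$$g_i=\sum_{j\in H(i)}N_{ij}^2,\qquad b_a=\sum_{i\in a,\,j\in A}N_{ij}^2,\qquad K_B(\tau)=\sum_{i\in B}\min(g_i,\tau)+\sum_{a\subseteq B}\min(b_a,\tau|a|).$$

Suppose an edge $ij$ inside $B$ has weight at least $u$ but is not in $H$. Then one endpoint has $2m$ edges in $H$ that are at least as heavy, and at least $m$ of those leave $B$. Hence
$$w_{ij}\le(g_i+g_j)/m. \tag{6}$$

*Step 4: Schatten norms.* Apply (5) with $J=B$ and $\tau>n^2\omega$, so that $\partial_\tau B=\sum_{i\in B}g_i$. Together with (6), this gives
$$\|W^B\|_F^2\le\mu(B)+2\sum_{i\in B}g_i\le6\alpha\sum_{i\in B}g_i .$$
For $p\ge2$, Hölder's inequality yields
$$\|W\|_p\le\sqrt{6\alpha}\;m^{1/2-1/p}\Big(\sum_ig_i^{p/2}\Big)^{1/p}.$$
Since $g_i\le(N^2)_{ii}$, pinching bounds the last factor by $\|N\|_p$. This proves the second inequality of the proposition.

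*Step 5: counting singular values.* Let $q_B(\tau)$ be the number of singular values of $W^B$ that are at least $\sqrt\tau$. We claim that
$$\tau\,q_B(\tau)\le68\alpha K_B(\tau)\qquad\text{for all real }\tau\ge u. \tag{7}$$

First take $\tau\in\{u,2u,4u,\dots\}$, and write $K=K_B(\tau)$. Let $J$ be the union of the atoms of $B$ with $b_a\le\tau|a|$. Three kinds of edges contribute to $\partial_\tau J$:

- uncut edges, of total weight at most $\sum_{a\subseteq J}b_a$;
- edges of $F_\tau$ leaving $B$, of total weight at most $\sum_{i\in J}\min(g_i,2\tau)$;
- edges of $F_\tau$ ending in $B\setminus J$, of total weight at most $2\tau|B\setminus J|$.

So $\partial_\tau J\le2K$. By (5),
$$\mu(B)\le8\alpha K+2\tau|B\setminus J|\le10\alpha K .$$

Let $I$ be the set of $i\in B$ with $\mu_i\ge\tau$ or $g_i\ge\tau$. Then $|I|\le11\alpha K/\tau$. The entries of $W^B$ in the rows or columns indexed by $I$ form a matrix of rank at most $2|I|$.

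Consider the other entries. Those that are edges of $H$ lie in $F_\tau$ at full weight, since a skipped or truncated edge has an endpoint with $\mu_i\ge\tau$. The rest satisfy (6). The squares of all these entries therefore sum to at most
$$\mu(B)+2\sum_{i\in B\setminus I}g_i\le12\alpha K .$$
By Weyl's inequality, $q_B(\tau)\le2|I|+12\alpha K/\tau\le34\alpha K/\tau$. Rounding a general $\tau$ down to the grid loses a factor of at most 2, which proves (7).

*Step 6: Ky Fan norms.* Fix $s\le n$. Put $N'=N_{(s)}$ and $\theta=\|N-N'\|_{\rm sp}$. Then $\|N'\|_{\rm tr}=\|N\|_{[s]}$ and $s\theta\le\|N\|_{[s]}$.

Define $g_i'$, $b_a'$ and $K_B'$ by the formulas of Step 3 with $N'$ in place of $N$. Every row of $N-N'$ has length at most $\theta$, so $K_B\le2K_B'+4m\theta^2$.

Let $\tau_0=\max(u,\,544\alpha m\theta^2)$. For $\tau\ge\tau_0$, (7) gives $q_B(\tau)\le136\alpha K_B'(\tau)/\tau+\frac12$. As $q_B(\tau)$ is an integer, it follows that $q_B(\tau)\le272\alpha K_B'(\tau)/\tau$. Using $\int_0^\infty\min(b/\sigma^2,k)\,d\sigma=2\sqrt{bk}$, we obtain
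$$\sum_j\big(\sigma_j(W)-\sqrt{\tau_0}\big)_+=\sum_B\int_{\sqrt{\tau_0}}^\infty q_B(\sigma^2)\,d\sigma\le544\alpha\Big[\sum_i\sqrt{g_i'}+\sum_a\sqrt{|a|\,b_a'}\Big].$$

The expression in brackets is a seminorm of $N'$. Evaluate it at $xy^\top$ for unit vectors $x,y$. By Cauchy-Schwarz and the degree bound in $H$,
$$\sum_i|x_i|\,|y_{H(i)}|\le\sqrt{2m},\qquad\sum_a\sqrt{|a|}\,|x_a|\,|y_A|\le\Big(\sum_A|A|\,|y_A|^2\Big)^{1/2}\le\sqrt m .$$
Expanding $N'$ in its SVD, the bracket is at most $3\sqrt m\,\|N'\|_{\rm tr}$. Since $s\sqrt u\le\sqrt\omega\le\|N\|_{[s]}$, we conclude that
$$\|W\|_{[s]}\le s\sqrt{\tau_0}+1632\,\alpha\sqrt m\,\|N\|_{[s]}\le C\alpha\sqrt m\,\|N\|_{[s]} .$$
Fan dominance completes the proof of Proposition 2. ∎

**Proof of Theorem 4:** Apply Proposition 2 to $S=Z$. Let $P$ be a block diagonal projection onto $r$ leading eigenvectors of $Z_{\mathcal A}$, and return $\hat L=XP$. Mirsky's inequality gives $\|Z_{\mathcal A}-P\|\le\|Z_{\mathcal A}-Z\|$, so $\|Z-P\|\le2\|Z-Z_{\mathcal A}\|$. If $L\in\mathcal M_m$ has segmentation $\mathcal B$, then pinching gives $\|Z-Z_{\mathcal B}\|\le2\|Z-P_L\|$. Now apply Lemma 1. ∎

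### B.4 Theorem 5

Let $e_0,\dots,e_m$ be orthonormal, and put $r=m+1$. For each $j=1,\dots,m$, take $m-1$ copies of $e_j/\sqrt m$ and one *mixed* point $(e_0+e_j)/\sqrt m$. Two eigenvalues of $XX^\top$ are $1\pm m^{-1/2}$, and the others are 1. So $\kappa(X)\le2$, and $G=X^\top X$ satisfies $\|G-Z\|_{\rm tr}=2/\sqrt m$.

In both reference models, the copies of $e_j/\sqrt m$ lie in one group, fitted by the line through $e_j$.

- In $L_1$, the mixed points form a separate group and are projected onto $e_0$. Then $\|X-L_1\|_{\rm sp}=m^{-1/2}$.
- In $L_2$, the $j$-th mixed point joins the $j$-th group and is projected onto $e_j$. Then $\|X-L_2\|_{\rm tr}=1$.

It suffices to show that every $L\in\mathcal L_1\cup\mathcal M_m$ has spectral error at least $c$ or trace error at least $c\sqrt m$. Let $\mathcal A$ be its segmentation, and put $N=G-G_{\mathcal A}$. In both norms, pinching and (1) give
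$$\|N\|\le2\|G-P_L\|\le4/\sqrt m+6\|X-L\|.$$

If every group contains at most $3m/4$ mixed points, then the principal submatrix of $N$ on the mixed points has all row sums at least $\frac14$. Hence $\|N\|_{\rm sp}\ge\frac14$.

Otherwise, some group $A$ contains more than $3m/4$ mixed points. Suppose it also contains at least $m/4$ copies of some $e_j/\sqrt m$. Then $|A|>m$, so $L\in\mathcal L_1$. Compressing $X_AX_A^\top$ to the span of $e_0,e_j$ shows that $\|X-L\|_{\rm sp}^2\ge\sigma_2(X_A)^2\ge\frac14-\frac1m$.

In the remaining case, for each $j$ at least $m/2$ copies of $e_j/\sqrt m$ lie outside $A$. Take the submatrix of $N$ whose rows are the mixed points in $A$ and whose columns are the unmixed points outside $A$. Its rows are orthogonal and have length at least $1/\sqrt{2m}$. Hence $\|N\|_{\rm tr}\ge\sqrt m/2$.

In each case the claim follows for large $m$. ∎

### B.5 Theorem 6

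Take a graph as in Fact 2, and delete the edges that lie in no triangle. Let $n$ be the number of remaining edges and $t^\star$ the size of a maximum packing. Every edge touches a vertex of a packed triangle, so $n\le15t^\star$.

Let $M$ be the signed vertex-edge incidence matrix, so that $\|M\|_{\rm sp}^2\le10$. Put $\eta=4/K$ and
$$X=\begin{pmatrix}M\\ \eta I_n\end{pmatrix}.$$
All singular values of $X$ lie in $[\eta,4]$, so $\kappa(X)\le K$ for every $r$. Run the supposed algorithm for every $r$, and consider the run with $r=n-t^\star$.

Group the edges into the $t^\star$ packed triangles and singletons, and replace the lower block of $X$ by zero. This gives a model in $\mathcal L_2\cap\mathcal M_3$ with error $\eta\|I_n\|$. So the output $\hat L$ has error at most $4c\|I_n\|$, and the same bound holds for $R=M(I-P_{\hat L})$.

Averaging over permutations of the singular values gives $\|R\|\ge\frac1n\|R\|_{\rm tr}\|I_n\|$. Therefore
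$$\|R\|_F^2\le\|R\|_{\rm sp}\|R\|_{\rm tr}\le13cn .$$

For an output group $A$, let $d_A=\operatorname{rank}\hat L_A\le3$. Let $t_A=1$ if $A$ is a triangle, and $t_A=0$ otherwise. We claim that, for an absolute constant $c_0>0$,
$$\|R_A\|_F^2\ge c_0\,(|A|-d_A-t_A).$$

Suppose $\operatorname{rank}M_A\le d_A$. Then $M_A$ has rank at most 2 or has at most 3 columns. In either case $\operatorname{rank}M_A=|A|-t_A$, and the claim is trivial.

Suppose $\operatorname{rank}M_A>d_A$. By Theorem 1, $\|R_A\|_F^2\ge\sum_{i>d_A}\sigma_i(M_A)^2>0$. For $|A|\ge30$, this sum is at least $2|A|-30\ge|A|$. For $|A|<30$, only finitely many graphs occur, so the sum is bounded below by a positive constant. This proves the claim.

Summing over the groups,
$$\sum_At_A\ge n-r-13cn/c_0\ge(1-195c/c_0)\,t^\star .$$
The triangles among the groups are edge-disjoint. For small $c$, this solves the NP-hard problem of Fact 2. ∎

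### B.6 Proposition 3

Take a simple graph on $N$ vertices whose optimal separator has $q$ edges. We may assume $q\ge1$ and $\rho\le N$. Indeed, the case $q=0$ is easy to recognize, and otherwise deleting all edges is an $N^2$-approximation.

Put $\epsilon=1/(5N^2)$ and $r=N$. Let $X$ have a column $e_i$ for each vertex, and two columns $\epsilon(e_i\pm e_j)$ for each edge $ij$. Then $XX^\top=\operatorname{diag}(1+2\epsilon^2\deg i)$, so $\kappa(X)\le2$ and $\sigma_r(X)\ge1$.

The coordinate subspaces of an optimal partition give squared error at most $2\epsilon^2q$. By Theorem 2, the segmentation returned by the algorithm satisfies
$$\Phi\le8\rho^2\epsilon^2q<\tfrac14 .$$

Any $d+1$ vertex columns have volume at least $d+\frac34$, and hence rounded volume at least $d+\frac14$. So no group contains more than $d$ vertex columns, and the segmentation induces a feasible partition of the graph.

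If this partition cuts an edge $ij$, then the column $\epsilon(e_i+e_j)$ is separated from $e_i$ or from $e_j$. That pair has weight at least $\epsilon^2/2$ and is counted twice in $\Phi$. Hence at most $8\rho^2q$ edges are cut. ∎
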